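# How Errors Compound in Pilot Project Valuation: The Exact Rate for Approximate Value Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pilot project can be valued as a compound perpetual Bermudan option by projecting its Bellman equation onto basis functions, one stage at a time. In the $L_2$ error bound of Errais and Sadowsky (2005), a projection error grows by the factor $\alpha/\sqrt{1-\alpha^2}$ at each later stage, where $\alpha$ is the discount factor. We find the optimal factor, assuming exact projections and independent increments whose law while the firm waits is the same at all stages. It is smaller for every $\alpha$. It equals $\frac12\sqrt{\alpha/(1-\alpha)}$ for $\alpha\ge16/19$ and $2\alpha/(1+\sqrt{1-\alpha^2})$ for $\alpha\le8\sqrt3/19$. In between, we characterize it by an extremal problem on the square lattice and locate it within 4%. For $\alpha\ge16/19$ we give an explicit error bound that is optimal within a factor of 11 for every number of stages, even with Gaussian increments, when the payoff and the basis may be chosen freely. Finally, projecting only after sufficiently many Bellman steps yields a bound independent of the number of stages.

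## 1 Introduction

A firm that must complete several pilot steps before launching a product holds a chain of options. At each review date it can wait, or pay for one more step and receive the next option in the chain. When the chain is valued by regression, the estimate for each option becomes the payoff of the following problem. Errors are therefore inherited, and the reliability of the valuation depends on how fast they grow.

The theory for a single option is due to Van Roy (1998) and Tsitsiklis and Van Roy (1999). They showed that projected value iteration for optimal stopping converges, with an error at most $\kappa=(1-\alpha^2)^{-1/2}$ times that of the best approximation in the basis.

Errais and Sadowsky (2005) extended the method to compound options in which investment changes the law of the state. Let $e_j$ be the error with $j$ steps left, and let $\varepsilon_j$ be the distance from the true value function to the span of the basis. Their main result, Proposition 3 of that paper, reads

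$$\|e_j\|^2\le\kappa^2\sum_{i=0}^{j-1}(\alpha\kappa)^{2i}\,\varepsilon_{j-i}^2 .\tag{1}$$

This bound grows exponentially once $\alpha>1/\sqrt2$. It leaves open whether the growth is real and, if so, what its rate is.

Later work has addressed neighboring questions. Munos (2007) bounded approximate value iteration for general control problems in terms of concentrability coefficients and the fitting errors of the iterates. Yu and Bertsekas (2010), Mou, Pananjady and Wainwright (2020), and Amortila, Jiang and Szepesvári (2023) obtained refined or optimal approximation factors for linear fixed point equations. Aïd et al. (2014) and Andersson, Avelin and Olofsson (2025) analyzed regression methods for optimal switching over a finite horizon. None of these results gives the rate of compounding across stages, and we know of no earlier improvement of (1).

This paper makes three contributions, all under the assumptions of Section 2. First, for $\alpha\ge16/19$ we prove

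$$\|e_j\|\le\kappa\,\varepsilon_j+K\sum_{i=1}^{j-1}\rho^{\,i}\varepsilon_{j-i},\qquad \rho=\frac12\sqrt{\frac{\alpha}{1-\alpha}},\quad K=\sqrt{\kappa^2+10},\tag{2}$$

and we show that (2) is optimal up to a universal constant. As $\alpha\to1$, the per-stage factor for the squared error is half of that in (1). Second, we identify the optimal rate for every $\alpha$, in closed form except when $0.729<\alpha<0.843$. Exponential growth begins at a discount factor between $0.785$ and $0.8$, and not at $1/\sqrt2$. Third, we show that a multistep version of the algorithm has no such growth. As with (1), the results concern exact expectations and projections, so sampling error is not included.

The gain has a simple source. An error can be strongly amplified only if it changes little over a period of waiting. Investment preserves this smoothness, and an error that arrives smooth cannot receive the full amplification again. Proposition 2 makes this precise. We also use three standard devices: a telescoping storage function (Willems, 1972), the two-parameter representation of bandit problems (Mandelbaum, 1986), and transference from a lattice (Calderón, 1968).

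Section 2 describes the model. Section 3 contains the bounds, the matching examples and the modified algorithm. Section 4 gives numerical values and their interpretation, and Section 5 concludes.

## 2 The Model

### 2.1 General Structure

The state is a point $x\in\mathbb R^d$. In the application it is the logarithm of the cost of the commercial stage. The discount factor per review period is $\alpha\in(0,1)$. Norms and inner products are those of $L_2(\mathbb R^d)$ with Lebesgue measure, and $t_+=\max\{t,0\}$.

**Assumption 1: The Increments.** Waiting adds to the state an independent copy of a random vector $\xi$, whose law does not depend on the stage. Investing with $j$ steps left adds an independent copy of a random vector $\eta_j$. The laws are otherwise arbitrary.

Write $Pf(x)=Ef(x+\xi)$ and $Q_jf(x)=Ef(x+\eta_j)$. These operators commute, preserve integrals, and do not increase the $L_2$ norm.

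**Assumption 2: The Payoffs.** The value $V^0$ of the completed pilot is a bounded Borel function. Each step costs $I\ge0$.

We call an instance *Gaussian* if $d=1$, $I>0$ and

$$\xi\sim N(m_0,\sigma_0^2),\qquad \eta_j\sim N\big(m_0+m_1j^\gamma-\tfrac12\sigma_1^2j^{2\gamma},\ \sigma_0^2+\sigma_1^2j^{2\gamma}\big)$$

with $\sigma_0,\sigma_1,\gamma>0$. The model solved by Errais and Sadowsky has this form, with a perpetual put as $V^0$.

### 2.2 Bellman Equation

Define $T_j(H,J)=\max\{-I+\alpha Q_jH,\ \alpha PJ\}$. The value with $j$ steps left is the unique bounded solution of $V^j=T_j(V^{j-1},V^j)$. We will often use the pointwise inequality

$$|T_j(H,J)-T_j(H',J')|\le\alpha\max\{Q_j|H-H'|,\ P|J-J'|\}.\tag{3}$$

**Assumption 3: The Basis.** At stage $j$ we approximate within $\mathcal A_j=\psi_j+\mathcal S_j$, where $\mathcal S_j$ is a closed subspace of $L_2$ and $\psi_j-V^j\in L_2$.

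The setting of (1) has $\psi_j=0$ and one finite-dimensional $\mathcal S_j$ for all stages. The offset $\psi_j$ accommodates value functions that are not square integrable, as can happen with a put.

Let $\Pi_j$ be the nearest point map onto $\mathcal A_j$. The algorithm sets $\hat V^0=V^0$ and solves

$$\hat V^j=\Pi_jT_j(\hat V^{j-1},\hat V^j),\qquad j\ge1.\tag{4}$$

Throughout, $e_j=V^j-\hat V^j$ and $\varepsilon_j=\|V^j-\Pi_jV^j\|$.

## 3 Solution Approach: Approximate Dynamic Programming

### 3.1 Theoretical Foundation

We begin by recording what the projection tells us about one stage.

**Proposition 1** *Equation (4) has a unique solution. Fix $j\ge1$ and put $f=|e_j|$, $h=Q_j|e_{j-1}|$ and $\varepsilon=\varepsilon_j$. There is a number $\nu\ge0$ such that*

$$(1-\alpha^2)\|f\|^2+\nu^2\le\alpha^2\|h\|^2+\varepsilon^2,\tag{5}$$

$$\|f\|^2\le\alpha\langle f,\max\{h,Pf\}\rangle+\varepsilon(\varepsilon+\nu).\tag{6}$$

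*In particular, $\nu\le\alpha\|h\|+\varepsilon$.*

**Proof.** By (3) and induction on $j$, the map $J\mapsto\Pi_jT_j(\hat V^{j-1},J)$ is an $\alpha$-contraction of $\mathcal A_j$. This gives existence and uniqueness.

Let $u=V^j-T_j(\hat V^{j-1},\hat V^j)$, so that $|u|\le\alpha\max\{h,Pf\}$. Write $u=u'+u''$ with $u'\in\mathcal S_j$ and $u''\perp\mathcal S_j$, and set $\nu=\|u''\|$. Then $e_j=\delta+u'$, where $\delta=V^j-\Pi_jV^j$ is orthogonal to $\mathcal S_j$. Hence

$$\|e_j\|^2+\nu^2=\varepsilon^2+\|u\|^2,\qquad \|e_j\|^2-\langle e_j,u\rangle=\varepsilon^2-\langle\delta,u''\rangle .$$

The first identity gives (5), because $\|u\|^2\le\alpha^2(\|h\|^2+\|f\|^2)$. The second gives (6). ■

Dropping $\nu$ from (5) and iterating proves (1). The original proof applies the triangle inequality to squared norms, and this argument avoids that step.

To go further we measure how much a function changes during a period of waiting. Define

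$$D(f)=E\int\big(f(x+\xi)-f(x)\big)_+^2\,dx .$$

By Jensen's inequality and translation invariance, $D(Q_jf)\le D(f)$.

**Proposition 2** *For all nonnegative $f,h\in L_2$,*

$$2\langle f,\max\{h,Pf\}\rangle+\tfrac34D(f)\le2\|f\|^2+\tfrac12\|h\|^2+D(h).\tag{7}$$

**Proof.** For $y,k\ge0$ define

$$U(y,k)=\tfrac12(2y-k)_+^2-(y-k)_+^2,$$

$$W(y,k)=2y^2+\tfrac12k^2-U(y,k)=2yk+\tfrac12(k-2y)_+^2+(y-k)_+^2 .$$

We claim that for all $y,z,k,l\ge0$,

$$2y\max\{k,z\}+\tfrac34(z-y)_+^2\le W(y,k)+U(z,l)+(l-k)_+^2 .\tag{8}$$

Given the claim, take $(y,z,k,l)=(f(x),f(x+\xi),h(x),h(x+\xi))$, integrate in $x$ and take expectations. Since $|U(y,k)|\le3y^2$, the two $U$ terms are integrable, and they cancel by translation invariance. Also $E\max\{h(x),f(x+\xi)\}\ge\max\{h(x),Pf(x)\}$. This yields (7).

To prove (8), we first minimize $U(z,l)+(l-k)_+^2$ over $l$. The derivative is $2(l-k)_+-\min\{l,(2z-l)_+\}$, which is nonpositive for $l\le k$ and increasing for $l\ge k$. The minimum is therefore attained at $l=2k$ if $k\le z/2$, at $l=\frac23(z+k)$ if $z/2\le k\le2z$, and at $l=k$ if $k\ge2z$. In all three cases its value is

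$$G(z,k)=\tfrac13(2z-k)_+^2-\tfrac13(z-2k)_+^2 .$$

It remains to bound the left side of (8) by $W(y,k)+G(z,k)$.

Suppose that $k\ge z$. We have $2(z-y)_+\le(k-2y)_++(2z-k)_+$, so the Cauchy–Schwarz inequality gives

$$\tfrac45(z-y)_+^2\le\tfrac12(k-2y)_+^2+\tfrac13(2z-k)_+^2\le W(y,k)+G(z,k)-2yk .$$

This is enough.

Suppose next that $k<z$. By homogeneity we may take $z=1$. Put $g(k)=W(y,k)+G(1,k)$ for $k\in[0,1]$. We need $g(k)\ge2y+\frac34(1-y)_+^2$. We compute

$$g'(k)=\max\{k,\,2\min\{k,y\}\}-\min\{2k,\ \tfrac23(2-k)\}.$$

If $y\ge\frac12$, then $g'\ge0$, so $g\ge g(0)=2y+(1-y)^2$. If $y<\frac12$, then $g'\le0$ on $[0,\frac12]$, while on $[\frac12,1]$ the derivative $g'(k)=\max\{k,2y\}-\frac23(2-k)$ is increasing. Two cases are left.

- If $\frac25\le y<\frac12$, the minimum is $g(2-3y)=4y-3y^2$. It exceeds $2y+\frac34(1-y)^2$ by $\frac14(3y-1)(3-5y)\ge0$.
- If $y\le\frac25$, the minimum is $g(\frac45)=2y^2+\frac45$. It exceeds $2y+\frac34(1-y)^2$ by $\frac1{20}(5y-1)^2\ge0$.

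This proves (8). ■

### 3.2 Error Bounds

We can now prove the explicit bound announced in the introduction.

**Proposition 3** *If $\alpha\ge16/19$, then (2) holds for every $j\ge1$.*

**Proof.** Let $L_j^2=\|e_j\|^2+2D(|e_j|)$, so that $L_0=0$. Use the notation of Proposition 1 and write $L=L_{j-1}$. Then $\|h\|^2+2D(h)\le L^2$. Substituting (6) into (7) and multiplying by $2\rho^2$ gives

$$\|f\|^2+\tfrac32\rho^2D(f)\le\rho^2L^2+\frac{\varepsilon(\varepsilon+\nu)}{1-\alpha}.\tag{9}$$

Put $\kappa_1=\sqrt{2/(1-\alpha)}$. Since $\nu\le\alpha L+\varepsilon$ and $\alpha/(1-\alpha)\le2\rho\kappa_1$, we obtain

$$\|f\|^2+\tfrac32\rho^2D(f)\le(\rho L+\kappa_1\varepsilon)^2.\tag{10}$$

We next show that

$$\|f\|\le\rho L+\kappa\varepsilon.\tag{11}$$

Suppose not, and put $c=\rho/\kappa$. Then $c^2=\alpha(1+\alpha)/4\ge\alpha^2/2$, and (5) gives

$$\nu^2<\alpha^2L^2+\varepsilon^2-(cL+\varepsilon)^2\le cL\,(cL-2\varepsilon).$$

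This forces $cL>2\varepsilon$ and $\nu<cL-\varepsilon$. Since $c/(1-\alpha)=(1+\alpha)\rho\kappa\le2\rho\kappa$, inequality (9) now gives $\|f\|^2\le\rho^2L^2+2\rho\kappa L\varepsilon$. This contradicts our supposition, so (11) holds.

Finally, let $\lambda=4/(3\rho^2)=16(1-\alpha)/(3\alpha)$. The hypothesis on $\alpha$ says that $\lambda\le1$. We have

$$L_j^2=(1-\lambda)\|f\|^2+\lambda\big(\|f\|^2+\tfrac32\rho^2D(f)\big).$$

By (10), (11) and Minkowski's inequality,

$$L_j\le\rho L+\big((1-\lambda)\kappa^2+\lambda\kappa_1^2\big)^{1/2}\varepsilon .$$

Moreover,

$$(1-\lambda)\kappa^2+\lambda\kappa_1^2=\kappa^2+\frac{16}{3\alpha}\Big(2-\frac1{1+\alpha}\Big)\le\kappa^2+\frac8\alpha\le K^2 .$$

Thus $L_j\le\rho L_{j-1}+K\varepsilon_j$ for all $j$. Iterating this and inserting the result in (11) proves (2). ■

To cover every discount factor we pass to a lattice, whose two coordinates count investments and waiting periods. For $a,b\ge0$, let $\omega(a,b)$ be the least constant such that

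$$\sum_{n\in\mathbb Z^2}F(n)\max\{aF(n_1+1,n_2),\ bF(n_1,n_2+1)\}\le\omega(a,b)\sum_{n\in\mathbb Z^2}F(n)^2\tag{12}$$

for all finitely supported $F\ge0$. The function $\omega$ is symmetric, convex, nondecreasing in each argument and positively homogeneous. It satisfies $\omega(a,b)\le a+b$, and hence it is continuous.

**Proposition 4** *If $0<a\le b$, then $\omega(a,b)\ge b+a^2/(4b)$. Equality holds if $a\le\frac{\sqrt3}2b$.*

**Proof.** We may take $b=1$. For the lower bound, let $\tau=a/2$. Set $F(n)=\tau^{-n_1}$ for $-R\le n_1\le0$ and $0\le n_2\le R$, and $F=0$ elsewhere. In (12), keep the second entry of the maximum when $n_1=0$ and the first entry otherwise. As $R\to\infty$, the ratio of the two sums tends to $1-\tau^2+a\tau=1+a^2/4$.

For the upper bound, apply (7) with $d=1$, $\xi=1$, $f(x)=F(n_1,\lfloor x\rfloor)$ and $h(x)=aF(n_1+1,\lfloor x\rfloor)$, and sum over $n_1$. The total of the $D$ terms has coefficient $\frac34$ on the left and $a^2\le\frac34$ on the right, so it can be dropped. What remains is (12) with the constant $1+a^2/4$. ■

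We have $\omega(0,\alpha)\le\alpha<1<\omega(1,\alpha)$. By convexity, $\omega(\cdot,\alpha)$ crosses the level 1 at a unique point $a_*\in(0,1)$. Define

$$\rho_*=\alpha/a_*,\qquad \alpha_0=\frac{8\sqrt3}{19}\approx0.7293,\qquad\alpha_1=\frac{16}{19}\approx0.8421,$$

$$\rho_0=\begin{cases}\dfrac{2\alpha}{1+\sqrt{1-\alpha^2}},&\alpha\le4/5,\\[2ex] \dfrac12\sqrt{\dfrac{\alpha}{1-\alpha}},&\alpha\ge4/5.\end{cases}$$

**Proposition 5** *Let $\alpha\in(0,1)$.*

*(a) For every $\theta>\rho_*$ and every $j\ge1$,*

$$\|e_j\|^2\le\frac{4}{\big(1-\omega(\alpha/\theta,\alpha)\big)^2}\sum_{i=0}^{j-1}\theta^{2i}\varepsilon_{j-i}^2 .\tag{13}$$

*(b) We have $\rho_*=\rho_0$ if $\alpha\le\alpha_0$ or $\alpha\ge\alpha_1$, and $\rho_0\le\rho_*\le1.04\,\rho_0$ otherwise. In all cases $\rho_*<\alpha\kappa$.*

*(c) We have $\rho_*<1$ if $\alpha<\alpha_c$ and $\rho_*>1$ if $\alpha>\alpha_c$, where $\alpha_c=1/\omega(1,1)\in[0.785,\,0.8]$.*

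**Proof.** (a) Put $a=\alpha/\theta$ and $\omega=\omega(a,\alpha)$. Both are less than 1. Let $f_i=\theta^{-i}|e_i|$, so that $f_0=0$, and set

$$X^2=\sum_{i=1}^j\|f_i\|^2,\qquad Y^2=\sum_{i=1}^j\theta^{-2i}\varepsilon_i^2,\qquad Z=\sum_{i=1}^j\big\langle f_i,\max\{aQ_if_{i-1},\alpha Pf_i\}\big\rangle .$$

We first show that $Z\le\omega X^2$. Take independent $\eta_1,\dots,\eta_j,\xi_1,\xi_2,\dots$, where the $\xi_i$ are copies of $\xi$. For $0\le n_1<j$ and $0\le n_2\le R$ let

$$S(n)=x+(\eta_j+\dots+\eta_{j-n_1+1})+(\xi_1+\dots+\xi_{n_2}),\qquad F(n)=f_{j-n_1}(S(n)),$$

and let $F=0$ elsewhere. Increasing $n_1$ by one adds $\eta_{j-n_1}$ to $S(n)$, and increasing $n_2$ by one adds $\xi_{n_2+1}$. Both increments are independent of $S(n)$.

Apply (12) to $F$, integrate in $x$ and take expectations. By conditional Jensen and translation invariance, each $n$ in this rectangle with $n_2<R$ contributes at least the term of $Z$ with index $i=j-n_1$. Hence $RZ\le(R+1)\omega X^2$, and we let $R\to\infty$.

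Now multiply (6) at stage $i$ by $\theta^{-2i}$, use $\nu\le\alpha\|e_{i-1}\|+\varepsilon_i$, and sum over $i$. By Cauchy–Schwarz,

$$X^2\le Z+2Y^2+aXY,\qquad\text{so}\qquad(1-\omega)X^2\le2Y^2+XY .$$

It follows that $X\le2Y/(1-\omega)$. Since $\|e_j\|\le\theta^jX$, this proves (13).

(b) Let $a_0=\alpha/\rho_0$. For $\alpha\le4/5$ we have $a_0\ge\alpha$ and $a_0+\alpha^2/(4a_0)=1$. For $\alpha\ge4/5$ we have $a_0\le\alpha$ and $\alpha+a_0^2/(4\alpha)=1$. Proposition 4 and symmetry give $\omega(a_0,\alpha)\ge1$, so $a_*\le a_0$. When $\alpha\notin(\alpha_0,\alpha_1)$, the smaller of $a_0$ and $\alpha$ is at most $\sqrt3/2$ times the larger, so $a_*=a_0$.

In particular, $\omega(\alpha_0,\alpha_1)=\omega(\alpha_1,\alpha_0)=1$. For $\alpha\in[\alpha_0,\alpha_1]$, convexity then gives $a_*\ge\alpha_0+\alpha_1-\alpha$. On this interval $a_0+\alpha$ is largest at $\alpha=4/5$, where it equals $8/5$. Therefore

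$$\frac{\rho_*}{\rho_0}\le\frac{8/5-\alpha}{\alpha_0+\alpha_1-\alpha}\le\frac{8/5-\alpha_1}{\alpha_0}<1.04 .$$

The inequality $\rho_*<\alpha\kappa$ means $a_*>\sqrt{1-\alpha^2}$. Outside the interval it is immediate from the formulas. Inside, it follows from $\alpha+\sqrt{1-\alpha^2}\le\sqrt2<\alpha_0+\alpha_1$.

(c) The sign of $\rho_*-1$ is that of $\omega(\alpha,\alpha)-1=\alpha\,\omega(1,1)-1$. Proposition 4 gives $\omega(1,1)\ge5/4$, and the convexity argument in (b) gives $\omega(1,1)\le2/(\alpha_0+\alpha_1)$. ■

### 3.3 Optimality of the Bounds

A single basis function is enough to show that these rates cannot be lowered.

**Proposition 6** *Consider only Gaussian instances in which $V^0=\phi$ and $\mathcal A_j=\mathbb R\phi$ for all $j$, for some bounded nonnegative $\phi$ of unit norm.*

*(a) Let $\alpha\ge16/19$, $j\ge1$ and $0<c<\rho/\alpha-1$. Some such instance satisfies*

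$$\|e_j\|>c\sum_{i=0}^{j-1}\rho^i\varepsilon_{j-i}.$$

*Consequently (2) is optimal within a factor of 11, and within a factor tending to $\sqrt2$ as $\alpha\to1$.*

*(b) Let $\alpha\in(0,1)$, $0<\theta<\rho_*$ and $C>0$. Some such instance satisfies $\|e_j\|^2>C\sum_{i=0}^{j-1}\theta^{2i}\varepsilon_{j-i}^2$ for some $j$.*

**Proof.** We first construct examples with $I=0$ and constant increments, and then perturb them. In these examples $Q_j=Q$ does not depend on $j$.

Write $\hat V^j=r_j\phi$, with $r_0=1$. For a Borel set $A$, put $q=\langle\phi1_A,Q\phi\rangle\ge0$ and $p=\langle\phi1_{A^c},P\phi\rangle\in[0,1]$. Equation (4) gives

$$r_j=\alpha\langle\phi,\max\{r_{j-1}Q\phi,\ r_jP\phi\}\rangle\ge\alpha q\,r_{j-1}+\alpha p\,r_j .$$

Hence

$$\|\hat V^j\|=r_j\ge\Big(\frac{\alpha q}{1-\alpha p}\Big)^j.\tag{14}$$

For (a), take $\xi=0$, $\eta_j=-1$ and $\tau=\sqrt{(1-\alpha)/\alpha}$. Let $\phi=\sqrt{1-\tau^2}\,\tau^n$ on $[n,n+1)$ for each integer $n\ge0$, and let $\phi=0$ on the negative axis. With $A=[1,\infty)$ we get $p=1-\tau^2$ and $q=\tau$, so (14) becomes $r_j\ge\rho^j$. The true value is $V^j=\alpha^j\phi(\cdot-j)$, and thus $\varepsilon_j\le\alpha^j$. Therefore

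$$\|e_j\|\ge\rho^j-\alpha^j=\Big(\frac\rho\alpha-1\Big)\sum_{i=0}^{j-1}\rho^i\alpha^{j-i}>c\sum_{i=0}^{j-1}\rho^i\varepsilon_{j-i}.$$

To compare this with (2), put $y=\rho/\alpha=1/(2\sqrt{\alpha(1-\alpha)})>1.37$. Since $\kappa^2\le2y^2$,

$$\frac K{y-1}\le\frac{\sqrt{2+10/y^2}}{1-1/y}.$$

The right side decreases in $y$, is less than 11 at $y=1.37$, and tends to $\sqrt2$.

For (b), we may assume $\theta\ge\alpha$, because $\rho_*>\alpha$. Choose $\theta'\in(\theta,\rho_*)$ and put $a=\alpha/\theta'$. Then $\omega(a,\alpha)>1$. So there is a finitely supported $F\ge0$ with $\sum F^2=1$ for which the left side of (12), with $b=\alpha$, exceeds 1.

Choose an integer $M$ so large that $n\mapsto Mn_1+n_2$ is injective on the support of $F$. Set

$$\phi=\sum_nF(n)\,1_{[Mn_1+n_2,\ Mn_1+n_2+1)},\qquad\xi=1,\qquad\eta_j=M .$$

Then $\langle\phi,\max\{aQ\phi,\alpha P\phi\}\rangle>1$. With $A=\{aQ\phi>\alpha P\phi\}$ this says that $aq+\alpha p>1$, and (14) gives $r_j\ge(\theta')^j$.

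For $j\ge1$ the true value is $V^j(x)=\sup_{w\in\{0,1,\dots\}}\alpha^{j+w}\phi(x+jM+w)$, as substitution in the Bellman equation shows. Thus $\varepsilon_j\le\|V^j\|\le\kappa\alpha^j$, and

$$\|e_j\|\ge(\theta')^j-\kappa\alpha^j,\qquad\sum_{i=0}^{j-1}\theta^{2i}\varepsilon_{j-i}^2\le\kappa^2j\,\theta^{2j}.$$

The required inequality holds for large $j$.

It remains to perturb. In the Gaussian family, fix $m_0$ and $m_0+m_1$ at the constant increments used above, and let $\sigma_0,\sigma_1,\gamma,I\downarrow0$. Mark the perturbed objects with a prime. By Plancherel's theorem, $P'\to P$ and $Q_i'\to Q$ strongly on $L_2$ for each $i$. For $H,J\in L_2$, dominated convergence then gives

$$\|T_i'(H,J)-T_i(H,J)\|\le\|(Q_i'-Q)H\|+\|(P'-P)J\|+\big\|\min\{I,|QH|+|PJ|\}\big\|\to0 .$$

The perturbed value functions lie in $L_2$, because $|T_i'(H,J)|\le|Q_i'H|+|P'J|$. By (3),

$$(1-\alpha)\|V'^{\,i}-V^i\|\le\alpha\|V'^{\,i-1}-V^{i-1}\|+\|T_i'(V^{i-1},V^i)-T_i(V^{i-1},V^i)\|,$$

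and the same holds with $\hat V$ in place of $V$. By induction, $\|e_i'\|\to\|e_i\|$ and $\varepsilon_i'\to\varepsilon_i$ for all $i\le j$. The strict inequalities therefore survive a small perturbation. ■

Propositions 5 and 6 show that $\rho_*$ is exactly the infimum of the rates $\theta$ for which a bound of the form (1) holds, with a constant independent of the instance and of $j$.

### 3.4 An Algorithm Without Compounding

Since the growth is real for $\alpha>\alpha_c$, removing it requires a change of algorithm. Lookahead is a known way to stabilize approximate dynamic programming; see Winnicki et al. (2021). In our setting, (3) alone gives $m$ Bellman steps the Lipschitz constant $(\sqrt2\alpha)^m$, which is of no use when $\alpha\ge1/\sqrt2$. Commutation replaces it by $\sqrt{m+1}\,\alpha^m$.

For a project with $N$ steps, consider vectors $J=(J^1,\dots,J^N)$ with $J^j\in V^j+L_2$. Set $J^0=V^0$ and $(\mathbf TJ)^j=T_j(J^{j-1},J^j)$.

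**Proposition 7** *Let $\alpha\in(0,1)$, and choose $m$ so that $c_m=(m+1)\alpha^{2m}<1$. The iteration $J^j\leftarrow\Pi_j(\mathbf T^mJ)^j$, $1\le j\le N$, converges to a unique fixed point $\tilde V$, and*

$$\|V^j-\tilde V^j\|^2\le\frac1{1-c_m}\max_{1\le i\le j}\varepsilon_i^2 .$$

**Proof.** Given $J$ and $J'$, put $g_i=(J^i-J'^{\,i})^2$. For $t\ge0$ define $B_0^t=0$ and

$$B_j^t=\sum_{k=0}^{\min\{t,\,j-1\}}P^{t-k}Q_j\cdots Q_{j-k+1}\,g_{j-k},$$

where an empty product is the identity. Since the operators commute, both $PB_j^t$ and $Q_jB_{j-1}^t$ are partial sums of $B_j^{t+1}$. By (3), Jensen's inequality and induction on $t$,

$$\big((\mathbf T^tJ)^j-(\mathbf T^tJ')^j\big)^2\le\alpha^{2t}B_j^t .$$

Integrating with $t=m$ gives

$$\|(\mathbf T^mJ)^j-(\mathbf T^mJ')^j\|^2\le c_m\max_{i\le j}\|J^i-J'^{\,i}\|^2 .$$

The projected iteration is therefore a contraction for the distance $\max_j\|J^j-J'^{\,j}\|$. Since $\mathbf T^mV=V$, the Pythagorean theorem yields

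$$\|V^j-\tilde V^j\|^2\le\varepsilon_j^2+c_m\max_{i\le j}\|V^i-\tilde V^i\|^2 .$$

Taking the maximum over the first $j$ stages and rearranging completes the proof. ■

The choice of $m$ depends on $\alpha$ alone. Each iteration needs $m$ nested expectations, which is manageable on a grid in one dimension but may be expensive in many.

## 4 Numerical Values and Economic Analysis

### 4.1 Rates of Compounding

Table 1 compares the old and new rates. The entry $\alpha=e^{-0.025}$ corresponds to the example of Errais and Sadowsky, with a 5% interest rate and semiannual reviews.

**Table 1: Growth of an error per stage**

| $\alpha$ | 0.60 | 0.72 | 0.90 | $e^{-0.025}$ | 0.99 |
|---|---|---|---|---|---|
| Rate $\alpha\kappa$ in (1) | 0.750 | 1.038 | 2.065 | 4.416 | 7.018 |
| Optimal rate $\rho_*$ | 0.667 | 0.850 | 1.500 | 3.143 | 4.975 |

At $\alpha=e^{-0.025}$, a single projection error made four stages earlier is multiplied by about 1,723 in (1) and by 539 in (2). After nine stages the multipliers are about $2.9\times10^6$ and $1.7\times10^5$. For this $\alpha$, Proposition 6 shows that (2) is within a factor of 2.5 of the worst case. Proposition 7 with $m=120$ keeps the error below $1.2\max_i\varepsilon_i$ for any number of stages.

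Bound (2) adds the contributions of the stages, whereas (1) adds their squares. For a short project (1) can therefore be the smaller of the two, and one should take the minimum.

### 4.2 Comparative Statics

Write $\alpha=e^{-r_f\Delta T}$, where $r_f$ is the interest rate and $\Delta T$ is the time between reviews. Whenever $r_f\Delta T\le0.17$,

$$\rho_*=\frac1{2\sqrt{e^{r_f\Delta T}-1}}.$$

Low interest rates and frequent reviews thus make the one-step algorithm less reliable in the worst case. The reason is that the algorithm keeps selecting the action whose value it has overestimated, and the projection carries that optimism to other states. In the unperturbed example of Proposition 6(a), the true value has norm $\alpha^j$, while the estimate has norm at least $\rho^j>1$.

The examples use specially chosen payoffs and bases, and volatilities that are small relative to the drift caused by investment. They do not show that any particular valuation with a put payoff is inaccurate.

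## 5 Conclusions

We have determined the worst-case rate at which projection errors compound in approximate value iteration for compound perpetual Bermudan options, under independent increments with a common waiting law. The rate is below that of Errais and Sadowsky for every discount factor, and one basis function suffices to approach it. For $\alpha\ge16/19$ the whole bound is optimal up to a universal constant. A sufficiently long lookahead removes the dependence on the number of stages.

Two questions remain open. For $\alpha_0<\alpha<\alpha_1$ we know $\rho_*$ exactly only through the lattice problem (12), and we do not claim that it equals $\rho_0$ there. We have also not studied the additional error caused by estimating the projections from simulated data.
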